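# Optimal affine simulation of excursion sets under a Gaussian random field prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excursion sets of a Gaussian random field are often simulated by thresholding an affine function of $m$ Gaussian variables, such as a kriging predictor or a truncated Karhunen–Loève expansion. We determine how well a model of this form can reproduce the *law* of the set. The error is the expected distance in measure, minimized over couplings. Let $\alpha$ be the convergence exponent of the best model and $\beta$ the quantization exponent of the random set. For every mean, kernel and dimension we prove that
$$\min\Big\{\beta,\frac{3\beta}{2+2\beta}\Big\}\le\alpha\le\beta,$$
and that both bounds are attained for every $\beta\in(0,\infty)$. Thus affine models are guaranteed to reach the information-theoretic limit exactly when $\beta\le1/2$. For conditional Matérn fields of smoothness $\nu$ in dimension $d$, kriging and Karhunen–Loève truncation are limited to the exponent $\nu/d$ under every coupling. A hashed wavelet model does polynomially better. It attains the optimal exponent $\nu/\delta$, where $\delta=d-\min(\nu,1)$, whenever $\nu\le\delta$.

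**Keywords:** Random sets, Gaussian processes, conditional simulations, quantization, Wasserstein distance

## 1 Introduction

In reliability engineering and in the environmental sciences, one often needs the set of inputs at which an expensive function exceeds a threshold $t$. When the function is modelled by a Gaussian random field $Z$, this set becomes a random set $\Gamma=\{Z\ge t\}$. Most features of its distribution are accessible only by simulation, and a generic exact simulation on $r$ points costs $O(r^3)$ operations.

Azzimonti, Bect, Chevalier and Ginsbourger [1] proposed to threshold instead a field
$$\widetilde Z(x)=a(x)+b(x)^T\xi,\tag{1}$$
where $a,b$ are fixed functions and $\xi$ is a Gaussian vector of dimension $m\ll r$. They use the kriging predictor from $m$ simulation points, chosen to minimize the expected measure of $\Gamma\Delta\widetilde\Gamma$. They prove consistency, and they observe that the resulting quasi-realizations are too smooth and have a biased volume.

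A Monte Carlo study sees only the law of $\widetilde\Gamma$, so $\widetilde Z$ does not have to predict $Z$. We therefore ask how close this law can be to that of $\Gamma$, over *all* models (1). For the field itself the extra freedom is useless. Its approximation lives in an $m$-dimensional affine space, so Karhunen–Loève truncation is optimal in mean square under any coupling. For excursion sets we find that the freedom changes the rate of convergence.

Our main result compares the best model with the best library of $e^m$ deterministic sets, for an arbitrary Gaussian field. If the error of the library decays no faster than $m^{-1/2}$, the two have the same exponent. For faster decay a gap can open, and we determine its largest possible size. One simple construction achieves the guarantee in both regimes: add to the quasi-realization of [1] a random combination of $m$ kriging residuals that are drawn once and then kept fixed.

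To our knowledge, earlier approximation bounds for excursion sets compare a realization with its own predictor, as in [1] and [19]. The sparsification of Gaussian suprema [17] is also pathwise. Weak errors of truncated expansions are known for individual smooth functionals [4], whereas our distance controls all Lipschitz statistics of the set at once. For Gaussian measures on a Hilbert space, quantization and linear approximation are linked through the Karhunen–Loève expansion [15]. Theorem 6 shows that this route fails after thresholding.

Several of our ingredients come from elsewhere. Recombining fixed realizations is the principle of gradual deformation [12], and it amounts to a Johnson–Lindenstrauss projection [13]. Klartag and Regev [14] showed that a random subspace samples any fixed set accurately if the set is not too small. Multiresolution hash tables are used in computer graphics [16]. The exploration in our proof follows disagreement-based active learning [6] and confidence-based level set estimation [9].

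Section 2 introduces the distance and the quantization error. Section 3 presents the general results, and Section 4 treats Matérn fields. The longer proofs are in Appendices A–C.

## 2 Preliminaries

Let $D\subset\mathbb R^d$ be compact and let $\mu$ be a Borel probability measure on $D$. The field $Z$ is Gaussian with continuous paths, mean $\mathfrak m$ and covariance $\mathfrak K$. Nothing else is assumed, so $Z$ may be a posterior field. We put $\Gamma=\{x\in D:Z(x)\ge t\}$ and identify sets that differ by a $\mu$-null set. The standard normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $c,C$ may change from line to line.

### 2.1 Distance in measure between laws

The criterion of [1] is $d_\mu(\Gamma_1,\Gamma_2)=\mathbb E\,\mu(\Gamma_1\Delta\Gamma_2)$.

**Definition 1 (Best affine error).** Let $\bar d_\mu(\Gamma_1,\Gamma_2)$ be the infimum of $d_\mu$ over all couplings of the laws of $\Gamma_1$ and $\Gamma_2$. An *affine model of rank $m$* is a field (1) with $a,b$ Borel and $\xi\sim N(0,I_m)$. We set
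$$w_m=\inf\ \bar d_\mu\big(\Gamma,\{\widetilde Z\ge t\}\big),$$
where the infimum is over these models.

The quantity $\bar d_\mu$ is a Wasserstein distance, analogous to Ornstein's distance [10]. It satisfies the triangle inequality and is convex in the pair of laws. It equals the supremum of $|\mathbb E\phi(\Gamma_1)-\mathbb E\phi(\Gamma_2)|$ over all $\phi$ such that $|\phi(S)-\phi(S')|\le\mu(S\Delta S')$.

### 2.2 Quantization of a random set

**Definition 2 (Quantization error).** For $k\ge0$, let
$$q(k)=\inf_{\mathcal C}\ \mathbb E\min_{S\in\mathcal C}\mu(\Gamma\Delta S),$$
where the *codebook* $\mathcal C$ ranges over families of at most $e^k$ Borel sets.

In particular $q(0)=\int\min(p_\Gamma,1-p_\Gamma)\,d\mu$, where $p_\Gamma(x)=\mathbb P(x\in\Gamma)$. The two exponents of interest are
$$\alpha=\liminf_{m\to\infty}\frac{\log(1/w_m)}{\log m},\qquad\beta=\liminf_{k\to\infty}\frac{\log(1/q(k))}{\log k}.$$

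We use one classical covering bound. When $f$ ranges over a vector space of Borel functions of dimension $v$, the sets $\{f\ge0\}$ have Vapnik–Chervonenkis dimension at most $v$. By Haussler's theorem [11], for any probability measure and $0<\eta\le1$, they admit an $\eta$-net for the distance in measure of cardinality at most
$$e(v+1)(2e/\eta)^v.\tag{2}$$

## 3 Main results

### 3.1 A Monte Carlo approach with frozen residuals

Let $\mathbf E\subset D$ be a design of at most $m$ points, possibly empty. Write
$$\widehat Z_{\mathbf E}=\mathbb E[Z\mid Z(\mathbf E)],\qquad\varepsilon(\mathbf E)=d_\mu\big(\Gamma,\{\widehat Z_{\mathbf E}\ge t\}\big).$$
Thus $\varepsilon(\mathbf E)$ is the quantity minimized in [1].

Draw independent copies $Y^{(1)},\dots,Y^{(m)}$ of the residual $Z-\widehat Z_{\mathbf E}$, and freeze them. Each simulation then draws $Z(\mathbf E)$ and an independent $\xi\sim N(0,I_m)$, and returns $\widetilde\Gamma=\{\widetilde Z\ge t\}$, where
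$$\widetilde Z=\widehat Z_{\mathbf E}+\frac1{\sqrt m}\sum_{i=1}^m\xi_iY^{(i)}.\tag{3}$$
This is an affine model of rank $2m$.

### 3.2 Distance between the laws of $\widetilde\Gamma$ and $\Gamma$

**Theorem 3 (Universal error bound).** *There is an absolute constant $C$ such that, for every field $Z$, every $m\ge2$ and every design $\mathbf E$ as above,*
$$\mathbb E\,\bar d_\mu(\Gamma,\widetilde\Gamma)\le C(\log m)^{18}\max_{k=0,\dots,m}\sqrt{\frac{k+1}m}\,\min\{\varepsilon(\mathbf E),q(k)\}+\frac C{m^2}.\tag{4}$$
*Here $\bar d_\mu$ is computed with the $Y^{(i)}$ fixed, and the expectation is over their draw.*

The proof is in Appendix A. Each realization of $\Gamma$ is nearly determined by few linear functionals of $Z$, but these functionals vary from one realization to another. We find them by an adaptive exploration. We then construct a vector $\xi$, exactly standard Gaussian, for which $\widetilde Z$ nearly reproduces their values. The exploration is part of the coupling only, and the simulation never runs it.

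The next proposition bounds $\varepsilon(\mathbf E)$ and gives a converse. Both arguments are standard in learning theory.

**Proposition 4.**

*a) For $m\ge1$ and $k\ge0$, some design of at most $m$ points has $\varepsilon(\mathbf E)\le2q(k)+2k/m$.*

*b) For $m\ge1$ and $0<\eta\le1/2$, we have $w_m\ge q\big(Cm\log(1/\eta)\big)-\eta$.*

*Proof.* a) Draw $m$ independent points from $\mu$, and fix a codebook of size at most $e^k$. Let $n(S)$ count the points in $\Gamma\Delta S$, and let $\widehat S$ minimize $n$ over the codebook. Given $\Gamma$, the count is binomial, so $\mathbb Ee^{-n(S)}\le e^{-m\mu(\Gamma\Delta S)/2}$. By Jensen's inequality,
$$\mathbb E\max_S\big[\tfrac m2\mu(\Gamma\Delta S)-n(S)\big]\le k.$$
Hence $\mathbb E\mu(\Gamma\Delta\widehat S)\le2\,\mathbb E\min_S\mu(\Gamma\Delta S)+2k/m$.

The conditional mean of a Gaussian variable is also its conditional median. So $\{\widehat Z_{\mathbf E}\ge t\}$ has the smallest error among sets computed from $Z(\mathbf E)$, and $\widehat S$ is such a set. Taking the infimum over codebooks bounds the average of $\varepsilon(\mathbf E)$ over the random design.

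b) By (2) with $v\le m+1$, the excursion sets of an affine model of rank $m$ have an $\eta$-net of size $\exp(Cm\log(1/\eta))$. Use this net as a codebook for $\Gamma$. ∎

### 3.3 Optimal convergence rate

**Theorem 5 (Sharp comparison of exponents).**

*a) For every Gaussian field, threshold and measure as in Section 2,*
$$\min\Big\{\beta,\frac{3\beta}{2+2\beta}\Big\}\le\alpha\le\beta,\tag{5}$$
*where the fraction is $3/2$ if $\beta=\infty$. The models (3) achieve the left-hand side. In particular, $\alpha=\beta$ whenever $\beta\le1/2$.*

*b) For every $\beta\in(0,\infty)$, each bound in (5) is attained by some field with quantization exponent $\beta$.*

*Proof of a).* Proposition 4b) with $\eta=m^{-A}$ gives $\beta\ge\min(\alpha,A)$ for every $A>0$, so $\alpha\le\beta$.

Now let $0<\beta'<\beta$, so that $q(k)\le C(k+1)^{-\beta'}$. If $\beta'\le1/2$, the maximum in (4) is $O(m^{-\beta'})$ for any design. If $\beta'>1/2$, put $k_0=m^{1/(1+\beta')}$. Proposition 4a) gives a design with $\varepsilon(\mathbf E)\le Ck_0^{-\beta'}$. The maximum in (4) is then at most
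$$C\sqrt{k_0/m}\;k_0^{-\beta'}=Cm^{-3\beta'/(2+2\beta')}.$$
Some value of the frozen residuals does at least as well as the average. Let $\beta'\uparrow\beta$. ∎

Part b) is proved in Appendix B. It shows that the transition at $\beta=1/2$ is a property of the whole class (1).

## 4 Application: conditional Matérn fields

Let $D=[0,1]^d$ with Lebesgue measure. Let $W$ be a centered stationary field with spectral density proportional to $(\vartheta^2+|\omega|^2)^{-\nu-d/2}$, where $\vartheta,\nu>0$. Add a constant mean, and condition on $n\ge0$ exact observations at distinct points $x_1,\dots,x_n\in D$, with values different from $t$. The conditional field can be written
$$Z=\mathfrak m+W-\sum_{i=1}^n\lambda_iW(x_i),$$
where the functions $\lambda_i$ are the kriging weights. Put
$$\kappa=\min(\nu,1),\qquad\delta=d-\kappa.$$
We assume $\delta>0$, which excludes only the case $d=1$, $\nu\ge1$. Constants may now depend on the field and on $t$.

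### 4.1 A hashed wavelet model

Filtering the Meyer basis by the square root of the spectral density gives an expansion $W=\sum_Iz_I\psi_I$ with independent standard normal coefficients [3]; see also [2]. Each index $I$ has a level $j\ge0$ and a center $c_I\in2^{-j}\mathbb Z^d$. At most $2^d$ indices of a given level share a center. For every $M$,
$$|\psi_I(x)|\le C_M2^{-j\nu}\big(1+2^j|x-c_I|\big)^{-M}.\tag{6}$$

Fix a small $\eta>0$. Put $R=m^\eta$, and let $J$ be the largest integer with $2^{J\delta}\le m$. Let $V_I$ be the ball of center $c_I$ and radius $R2^{-j}$. Let $\chi_I$ be a continuous cutoff with values in $[0,1]$, supported in $V_I$ and equal to one on the concentric ball of half the radius.

Retain the indices of level at most $J$ whose ball meets $D$. For coefficients $y$ on these indices, define
$$W_y=\sum_Iy_I\chi_I\psi_I,\qquad Z_y=\mathfrak m+W_y-\sum_i\lambda_iW_y(x_i).$$
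Call $I$ *protected* if $2^{jd}\le m$ or if $V_I$ contains an observation point. Give every other index an independent uniform label $\pi(I)\in\{1,\dots,m\}$, and freeze the labels.

The *hashed model* is $Z_{\tilde z}$, with coefficients drawn as follows. Each protected index receives its own standard normal variable. Each level $j$ receives a table $\xi_j\sim N(0,I_m)$, and its unprotected indices take the values $\tilde z_I=\xi_{j,\pi(I)}$. All these variables are independent.

Many coefficients thus share one variable. This does little harm, because only the coefficients near the level set matter, and these rarely share a label.

### 4.2 Comparison with kriging and Karhunen–Loève truncation

**Theorem 6 (Matérn rates).** *Let $\gamma>0$.*

*a) We have $q(k)\ge ck^{-\nu/\delta}$ for $k\ge1$.*

*b) For $\eta$ small enough, the hashed model has rank $O(m\log m)$ and involves $O(m^\gamma)$ terms at each point. On average over the frozen labels,*
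$$\mathbb E\,\bar d_\mu\big(\Gamma,\{Z_{\tilde z}\ge t\}\big)\le Cm^\gamma\big(m^{-\nu/\delta}+m^{-(\nu+\kappa)/d}\big).$$

*c) Suppose $\mathfrak m\not\equiv t$. Let $\widehat Z$ be the conditional expectation of $Z$ given any $m$ variables jointly Gaussian with $Z$. Then*
$$\bar d_\mu\big(\Gamma,\{\widehat Z\ge t\}\big)\ge cm^{-\nu/d-\gamma},$$
*with $c$ independent of $m$ and of these variables.*

*In particular, $\alpha>\nu/d$ in all cases, and $\alpha=\beta=\nu/\delta$ whenever $\nu\le\delta$.*

Parts a)–c) are proved in Appendix C. The last sentence follows from a), b) and $\alpha\le\beta$, because $\nu/\delta\le(\nu+\kappa)/d$ is equivalent to $\nu\le\delta$.

Part c) covers Karhunen–Loève truncation and kriging on every design, including the designs of both algorithms of [1]. The exponent $\nu/d$ is that of the kriging standard deviation on a regular grid [20]. The table gives some resulting exponents.

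| $(d,\nu)$ | Kriging or Karhunen–Loève | Best affine model |
|---|---|---|
| $(1,1/2)$ | $1/2$ | $1$ |
| $(2,1/2)$ | $1/4$ | $1/3$ |
| $(3,3/2)$ | $1/2$ | $3/4$ |
| $(6,5/2)$ | $5/12$ | $1/2$ |
| $(2,3/2)$ | $3/4$ | between $5/4$ and $3/2$ |

## 5 Conclusions

The accuracy of affine simulation is governed by the quantization error of the excursion set, and (5) is the best general relation between their exponents. For Matérn fields, no choice of simulation points makes kriging rate-optimal, while reusing Gaussian variables across locations gives a polynomial gain.

Some questions remain open. The power of the logarithm in (4) is large and probably far from optimal. Model (3) needs $m$ exact residuals at the outset, so Theorem 3 concerns rank and not setup cost; the hashed model needs no exact simulation. For Matérn fields with $\nu>\delta$, we have only located $\alpha$ between $(\nu+\kappa)/d$ and $\nu/\delta$. Theorems 3 and 5 apply to the tensor product kernels used in [1], but we have not computed their quantization exponent. Finally, $\bar d_\mu$, like $d_\mu$, does not control contour lengths or distance transforms.

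## Appendix A. Proof of Theorem 3

### A.1 Reductions

Put $\ell=\log m$. It suffices to prove, for $\mathbf E=\emptyset$, that
$$\mathbb E\,\bar d_\mu(\Gamma,\widetilde\Gamma)\le C\ell^{17}\Psi+Cm^{-2},\qquad\Psi=\max_{k=0,\dots,m}\sqrt{\frac{k+1}m}\,q(k).\tag{7}$$
For a general design, apply (7) to the law of $Z$ given $Z(\mathbf E)$, and use the convexity of $\bar d_\mu$. The conditional quantization errors have expectation at most $\min\{\varepsilon(\mathbf E),q(k)\}$. The maximum over $k$ is at most $\sqrt2$ times the sum over $k=0$ and the powers of two, which costs one more logarithm. We may also assume that $m$ exceeds an absolute constant.

Dividing $Z-t$ by its standard deviation, write
$$\Gamma=\Gamma(z)=\{x:F(x)\ge0\},\qquad F(x)=a_x+\langle v_x,z\rangle.$$
Here $z$ is a standard Gaussian sequence and the $v_x$ are unit vectors, measurable in $x$. We allow $a_x=\pm\infty$ at points of zero variance.

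Replace $v_x$ by its normalized projection on the first $N$ coordinates, or by a fixed unit vector if this projection vanishes. By dominated convergence, this changes $\Gamma$ and $\widetilde\Gamma$ by $o(1)$ in expected measure as $N\to\infty$. Both sides of (7) then change by $o(1)$. We may therefore assume that $z\in\mathbb R^N$ with $N\ge m$. The model becomes $\Gamma(G\xi/\sqrt m)$, where $G$ is a frozen $N\times m$ standard Gaussian matrix.

Set
$$L=4\sqrt\ell,\qquad\Lambda=C_1\ell^2,\qquad B=\lceil(6\Lambda L)^2\rceil,$$
where the absolute constant $C_1$ is fixed in (10) below. A standard normal variable exceeds $L$ in absolute value with probability at most $2m^{-8}$.

We have $\varphi(a)\le(1+|a|)\Phi(-|a|)$ and $q(0)=\int\Phi(-|a_x|)\,\mu(dx)$. Treating $|a_x|\le L$ and $|a_x|>L$ separately gives
$$\mathbb E\,\mu\{|F|\le u\}\le CLu\,q(0)+Cm^{-8}\qquad(0\le u\le1/L).\tag{8}$$

### A.2 A codebook for the set describes the field near the threshold

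The following lemma uses dithering, with independent copies of the field as noise.

**Lemma 7.** *Let $\theta=1/(600\Lambda)$. There is an integer $J$, with $10\ell\le J\le C\ell^4$, such that the following holds for every $k\ge0$. There exist*

- *a family $\mathcal F$ of at most $e^{Jk}$ functions, determined by auxiliary variables independent of $z$;*
- *a member $\widehat F\in\mathcal F$ and a set $U\subset D$, determined by $z$ and these variables,*

*such that $\mathbb E\mu(U)\le Jq(k)+m^{-4}$ and*
$$|\widehat F(x)-F(x)|\le2\theta\max\{|F(x)|,m^{-4}\}$$
*whenever $x\notin U$, $|a_x|\le L$ and $|F(x)|\le1/(2L)$.*

*Proof.* List the scales $2^im^{-4}\le1/L$, $i\ge0$, each repeated $\lceil C\ell/\theta\rceil$ times. Call the list $u_1,\dots,u_J$. Take independent standard Gaussian vectors $z_1,\dots,z_J$. Each set
$$\Gamma_j=\Gamma\Big(\frac{z+u_jz_j}{\sqrt{1+u_j^2}}\Big)$$
has the law of $\Gamma$. For $|a_x|\le L$, we have $x\in\Gamma_j$ if and only if
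$$F(x)\ge T_j(x):=-u_j\langle v_x,z_j\rangle-a_x\Big(\sqrt{1+u_j^2}-1\Big).$$
The thresholds $T_j$ do not depend on $z$.

Choose a codebook $\mathcal C$ of size at most $e^k$ and error at most $q(k)+m^{-4}/(2J)$. Let $\mathcal F$ consist of the functions $x\mapsto\max\{T_j(x):x\in S_j\}$ on $\{|a_x|\le L\}$, for $(S_1,\dots,S_J)\in\mathcal C^J$, with $\max\emptyset=0$. Define $\widehat F$ by taking for $S_j$ a codeword nearest to $\Gamma_j$. Outside $U_1=\bigcup_j(S_j\Delta\Gamma_j)$, the value $\widehat F(x)$ is the largest threshold not exceeding $F(x)$, if there is one.

Suppose that $|a_x|\le L$ and $|F(x)|\le1/(2L)$. Let $u$ be the smallest scale that is at least $|F(x)|$, so that $u\le2\max\{|F(x)|,m^{-4}\}$. Given $z$, the variables $T_j(x)/u$ with $u_j=u$ are independent and normal, with variance one and mean in $[-1/2,1/2]$. Each such $T_j(x)$ therefore lies in $[F(x)-\theta u,F(x)]$ with probability at least $\theta\varphi(5/2)$. All of them miss with probability at most $m^{-4}/2$. Let $U$ be the union of $U_1$ and the set of points where this happens. ∎

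### A.3 The exploration

Write
$$z=\sqrt{1-1/B}\;z_0+g/\sqrt B,$$
with $z_0,g$ independent standard Gaussian vectors. We first reveal $z_0$. We then reveal $\zeta_i=\langle e_i,g\rangle$, $i=1,\dots,m$, along orthonormal directions chosen from the past. Each $\zeta_i$ is standard normal and independent of the past.

Let $P_i$ be the projection on the span of $e_1,\dots,e_i$. After $i$ steps, $F(x)$ is conditionally normal with some mean $M_i(x)$ and standard deviation $s_i(x)=|v_x-P_iv_x|/\sqrt B$. The *undecided sets*
$$A_i=\big\{x:|a_x|\le L,\ \ |M_j(x)|\le2\Lambda s_j(x)\text{ and }s_j(x)\ge m^{-4}\text{ for all }0\le j\le i\big\}$$
decrease with $i$. Draw $x_{i+1}$ from $\mu$ conditioned on $A_i$, and let $e_{i+1}$ be the direction of $v_{x_{i+1}}-P_iv_{x_{i+1}}$. Then
$$F(x_{i+1})=M_i(x_{i+1})+s_i(x_{i+1})\zeta_{i+1}.$$
If $\mu(A_i)=0$, choose $e_{i+1}$ by any fixed measurable rule.

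**Lemma 8.** *For $0\le i\le m$, we have $\mathbb E\mu(A_i)\le CJq(\lfloor i/J\rfloor)+Cm^{-4}$.*

*Proof.* If $x\in A_0$ and $|\langle v_x,g\rangle|\le\Lambda$, then $|F(x)|\le3\Lambda/\sqrt B\le1/(2L)$. Hence (8) gives $\mathbb E\mu(A_0)\le Cq(0)+Cm^{-8}$. This settles the case $i<J$.

Let $i\ge J$. Apply Lemma 7 with $k=i/J$, taking its auxiliary variables independent of the exploration. Call step $j$ a *hit* for $f\in\mathcal F$ if a point $x_j$ is drawn and
$$|f(x_j)-F(x_j)|\le s_{j-1}(x_j)/100.$$
Condition on the auxiliary variables. For a fixed $f$, a hit has probability at most $1/100$ given the past and $x_j$. So the probability that some $f\in\mathcal F$ has at least $i/2$ hits in the first $i$ steps is at most
$$e^i\,2^i\,100^{-i/2}=(e/5)^i.$$

Next condition on $z_0$, $g$ and the auxiliary variables, which fixes $U$. While $\mu(A_{j-1})>100\mu(U)$, the point $x_j$ falls in $U$ with conditional probability at most $1/100$. So the probability that $\mu(A_i)>100\mu(U)$ and that at least $i/2$ of the points $x_1,\dots,x_i$ lie in $U$ is at most $5^{-i}$.

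Finally, if $|\zeta_j|\le\Lambda$, then $|F(x_j)|\le3\Lambda s_{j-1}(x_j)\le1/(2L)$. If moreover $x_j\notin U$, Lemma 7 shows that step $j$ is a hit for $\widehat F$. Consequently
$$\mathbb P\big(\mu(A_i)>100\mu(U)\big)\le(e/5)^i+5^{-i}+2m^{-7}\le Cm^{-4}.$$
The bound on $\mathbb E\mu(U)$ completes the proof. ∎

### A.4 The coupling

**Lemma 9.** *Let $m/(2B)\le p\le m$, and let $G$ be an $N\times p$ standard Gaussian matrix independent of $z_0$, $g$ and the exploration. There is a function $\omega$ of these variables, uniform on the unit sphere of $\mathbb R^p$ given $(G,z_0)$, such that $\tilde z=\sqrt{1-1/B}\,z_0+G\omega/\sqrt B$ satisfies*
$$\mathbb E\,\mu\big(\Gamma(z)\Delta\Gamma(\tilde z)\big)\le C\ell\Lambda B^{1/2}J^{3/2}\Psi+Cm^{-3}.$$

*Proof. Construction.* Given $z_0$, $g$ and the exploration, the vectors $G^Te_1,\dots,G^Te_p$ are independent $N(0,I_p)$. Apply Gram–Schmidt to write
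$$G^Te_i=\sum_{j\le i}R_{ji}o_j,$$
with $o_1,\dots,o_p$ orthonormal. By Bartlett's decomposition, the entries $R_{ji}$ are independent, with $R_{ii}\sim\chi_{p-i+1}$ and $R_{ji}\sim N(0,1)$ for $j<i$. This conditional law is fixed, so the matrix $R$ is independent of $z_0$, $g$ and the exploration. Define
$$\xi=\sum_{i=1}^p\zeta_io_i,\qquad\omega=\xi/|\xi|.$$

Now condition on $(G,z_0)$ instead. The vector $o_i$ is known before $\zeta_i$ is revealed. For each $\lambda\in\mathbb R^p$, the sequence
$$\exp\sum_{j\le i}\Big(\sqrt{-1}\,\zeta_j\langle\lambda,o_j\rangle+\tfrac12\langle\lambda,o_j\rangle^2\Big)$$
is therefore a bounded martingale. Since $\sum_{j\le p}\langle\lambda,o_j\rangle^2=|\lambda|^2$, the vector $\xi$ is standard Gaussian given $(G,z_0)$. Hence $\omega$ is uniform, and unconditionally $\tilde z$ is standard Gaussian.

*Size of the perturbation.* Fix $x$. Put $c_i=\langle v_x,e_i\rangle$, $\sigma_k=|v_x-P_kv_x|$ and $v^\perp=v_x-P_pv_x$. Then
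$$\begin{aligned}\langle v_x,G\omega-g\rangle={}&\frac{\sqrt p-|\xi|}{|\xi|}\sum_ic_i\zeta_i+\frac1{|\xi|}\sum_ic_i(R_{ii}-\sqrt p)\zeta_i\\&+\frac1{|\xi|}\sum_{j<i}c_iR_{ji}\zeta_j+\langle G^Tv^\perp,\omega\rangle-\langle v^\perp,g\rangle.\end{aligned}\tag{9}$$
Let $\mathcal K$ consist of $0$ and the powers of two smaller than $p$. Split $\{1,\dots,p\}$ into the block $\{1\}$, attached to $k=0$, and the blocks $(k,\min(2k,p)]$ for the other $k\in\mathcal K$. On the block attached to $k$ we have $\sum c_i^2\le\sigma_k^2$, and $\sigma_k$ is known after $k$ steps.

The bounds below hold together with probability at least $1-Cm^{-7}$. First, Gaussian concentration gives
$$\max_i|\zeta_i|\le L,\qquad\big||\xi|-\sqrt p\big|\le L+1,\qquad|R_{ii}-\sqrt p|\le L+1+\sqrt i\quad(i\le p).$$
In particular $|\xi|\ge\sqrt p/2$. The terms of (9) are then bounded as follows.

- The $c_i$ are predictable and $\sum c_i^2\le1=\sigma_0^2$. The exponential martingale inequality gives $|\sum c_i\zeta_i|\le L$.
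- Given $R$, the same inequality applies to the second sum on each block. It bounds that part by $L\sigma_k\max|R_{ii}-\sqrt p|\le CL^2\sigma_k\sqrt{k+1}$, where the maximum is over the block.
- Given the exploration, the third sum is centered normal with variance at most $2L^2\sum_{k\in\mathcal K}k\sigma_k^2$. Its absolute value is at most $CL^2\sum_{k\in\mathcal K}\sigma_k\sqrt{k+1}$.
- Given the first $p$ steps, each of the last two terms is $N(0,\sigma_p^2)$. For the first of them, this holds because $G^Tv^\perp$ is independent of the $G^Te_i$, and hence of $\omega$. Both terms are at most $L\sigma_p$ in absolute value.

The largest element of $\mathcal K$ is at least $p/2$, and $|\mathcal K|\le C\ell$. For a suitable absolute constant $C_1$, we obtain
$$|\langle v_x,\tilde z-z\rangle|\le CL^2\sum_{k\in\mathcal K}\sqrt{\frac{k+1}p}\,s_k(x)\le\Lambda\max_{k\in\mathcal K}\sqrt{\frac{k+1}p}\,s_k(x).\tag{10}$$

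*Misclassification.* If $|a_x|>L$, the two sets disagree at $x$ with probability at most $4m^{-8}$. Otherwise, a disagreement together with (10) implies that, for some $k\in\mathcal K$,
$$|F(x)|\le\Lambda\sqrt{(k+1)/p}\;s_k(x).\tag{11}$$
Conditioning on the first $k$ steps shows that (11) and $x\in A_k$ hold together with probability at most $\Lambda\sqrt{(k+1)/p}\;\mathbb P(x\in A_k)$.

If (11) holds and $x\notin A_k$, then one of two things happened at a step $j\le k$. Either $s_j(x)<m^{-4}$, which gives $|F(x)|\le\Lambda m^{-4}$. Or $|M_j(x)|>2\Lambda s_j(x)$, which gives $|F(x)-M_j(x)|>\Lambda s_j(x)$. These events have total probability at most $Cm^{-3}$. Integrating over $x$ yields
$$\mathbb E\,\mu\big(\Gamma(z)\Delta\Gamma(\tilde z)\big)\le\Lambda\sum_{k\in\mathcal K}\sqrt{\frac{k+1}p}\;\mathbb E\mu(A_k)+Cm^{-3}.$$
To conclude, apply Lemma 8 together with $k+1\le J(\lfloor k/J\rfloor+1)$ and $p\ge m/(2B)$. ∎

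### A.5 End of the proof

Split the frozen $N\times m$ matrix into $B$ blocks of columns $G_1,\dots,G_B$, whose sizes differ by at most one. Split the model's vector $\xi\sim N(0,I_m)$ accordingly into $\xi_1,\dots,\xi_B$, and put $\omega_b=\xi_b/|\xi_b|$. With independent standard Gaussian vectors $g_b$, define
$$H_b=B^{-1/2}\Big(\sum_{c\le b}G_c\omega_c+\sum_{c>b}g_c\Big),\qquad0\le b\le B.$$
Unconditionally, all the summands are independent standard Gaussian vectors.

Apply Lemma 9 with $G=G_b$ and $g=g_b$, and with $z_0$ the normalized sum of the other $B-1$ summands. Given all the frozen matrices, the pair $(z,\tilde z)$ is a coupling of the conditional laws of $H_{b-1}$ and $H_b$. By the triangle inequality, the expected distance $\bar d_\mu$ between $\Gamma$ and $\Gamma(H_B)$, with the matrices frozen, is at most
$$C\ell\Lambda B^{3/2}J^{3/2}\Psi+CBm^{-3}\le C\ell^{17}\Psi+Cm^{-2}.$$

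It remains to compare $H_B$ with the model. We have
$$\frac{G\xi}{\sqrt m}-H_B=\sum_b\Big(\frac{|\xi_b|}{\sqrt m}-\frac1{\sqrt B}\Big)G_b\omega_b.$$
The coefficients are independent of the vectors $G_b\omega_b$. Outside an event of probability $Cm^{-7}$, each coefficient is at most $(L+2)/\sqrt m$ in absolute value, and the inner product of the sum with a given $v_x$ is at most $CL^2\sqrt{B/m}$. By (8), this step costs at most $C\ell^4q(0)/\sqrt m+Cm^{-7}$. This proves (7). ∎

## Appendix B. Proof of Theorem 5b)

Our examples live on $D=\{0\}\cup\{1/i:i\ge1\}$, with $\mu(\{0\})=0$. We take $Z(0)=t$ and $Z(1/i)=t+(X_i-\tau_i)/i$, where the $X_i$ are jointly Gaussian standard variables and $\tau_i=O(\sqrt{\log i})$. The paths are continuous.

**The case $\alpha=\beta$.** Take independent $X_i$, $\tau_i=0$, and masses proportional to $i^{-1-\beta}$. Keeping the first $m$ variables gives $w_m\le Cm^{-\beta}$.

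Let $n=\lceil16(k+1)\rceil$. By Hoeffding's inequality, with probability at least $1/2$, each of $e^k$ codewords disagrees with $\Gamma$ on at least a quarter of the first $n$ points. Thus $q(k)\ge c(k+1)^{-\beta}$, and by (5) both exponents equal $\beta$. For $\beta\le1/2$ this example attains both bounds.

**The case $\alpha=3\beta/(2+2\beta)$, with $\beta>1/2$.** We construct more well-separated laws than models of low rank can approximate.

*Step 1: a family of laws on $N$ points.* For large $N$, put
$$\sigma=N^{-\beta/(1+\beta)},\qquad k=\sigma N,\qquad r=\frac1{3\sqrt N},$$
and define $\tau\ge1$ by $\Phi(-\tau)=\sigma$. Consider the symmetric $N\times N$ matrices with zero diagonal and entries $\pm1$ elsewhere. At least half of them have operator norm at most $3\sqrt N$ [8]. By Hoeffding's inequality and a greedy selection, this half contains a family $\mathcal M$ of $e^{cN^2}$ matrices that pairwise differ in at least $N^2/4$ entries.

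For $M\in\mathcal M$, let $X\sim N(0,I+rM)$ and $\Gamma_M=\{i:X_i\ge\tau\}$. For a set $S$, write $y_S=\mathbf 1_S-\sigma\mathbf 1$.

The vector $X$ has unit variances and covariance at most $2I$. Under these conditions, [5, Theorem 1(i)] states that
$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^2\big)^{1/2}$$
for nonnegative $f_i$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we deduce that
$$\mathbb E\exp\big(\lambda\langle u,y_{\Gamma_M}\rangle\big)\le e^{8\lambda^2k}\qquad(\|u\|_\infty\le2,\ |\lambda|\le1/4).\tag{12}$$

*Step 2: separation.* Take distinct $M,M'\in\mathcal M$. Put $A=M-M'$ and $\phi(S)=y_S^TAy_S$. By Mehler's formula, the covariance of two exceedance indicators is a power series in the correlation, with nonnegative coefficients. Its linear coefficient is $\varphi(\tau)^2\ge\sigma^2$. Each entry where $M$ and $M'$ differ therefore contributes at least $4r\sigma^2$ to the difference of expectations, and
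$$\mathbb E\phi(\Gamma_M)-\mathbb E\phi(\Gamma_{M'})\ge rk^2.$$
On the other hand,
$$\phi(S)-\phi(S')=(y_S-y_{S'})^TA(y_S+y_{S'})\le|S\Delta S'|\,\big(\|Ay_S\|_\infty+\|Ay_{S'}\|_\infty\big).$$
By (12), under any coupling of $\Gamma_M$ and $\Gamma_{M'}$, both norms are at most $C\sqrt{k\log N}$ outside an event of probability $N^{-8}$. Also $|\phi|\le2N^2$. For the uniform measure on the $N$ points, it follows that
$$\bar d_\mu(\Gamma_M,\Gamma_{M'})\ge4\varrho_N,\qquad\varrho_N=\frac{c\,\sigma^{3/2}}{\sqrt{\log N}}.$$

*Step 3: counting.* The excursion set of a model of rank $m$ is described by the $N$ vectors $(a_i-t,b_i)\in\mathbb R^{m+1}$. We may take them to be unit vectors, replacing a zero vector by $(1,0)$. For a unit vector $u$,
$$\mathbb P\big(|\langle u,(1,\xi)\rangle|\le N^{-4}\big)\le CN^{-4}.$$
By Markov's inequality, moving each vector by at most $N^{-8}$ then changes the law by at most $CN^{-4}\le\varrho_N$. So these laws have a $\varrho_N$-net of size $(3N^8)^{(m+1)N}$.

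For $m=\lfloor c'N/\log N\rfloor$ with $c'$ small, the net is smaller than $\mathcal M$. If every $\Gamma_M$ were at distance less than $\varrho_N$ from a model of rank $m$, two of them would be at distance less than $2\varrho_N$ from the same net element. This contradicts Step 2. Hence some $M_N\in\mathcal M$ has best affine error at least $\varrho_N$ at all ranks up to $c'N/\log N$.

*Step 4: assembling the field.* Take independent blocks $\Gamma_{M_N}$ for $N=2^j$, $j\ge j_0$. Give block $j$ a total mass proportional to $j^{-2}$, spread uniformly. Restricting to a block with $N$ of order $m\log m$ shows that $\alpha\le3\beta/(2+2\beta)$.

To bound the quantization error, fix $N=2^j$ with its parameters $k$ and $\sigma=k^{-\beta}$. Use all sets that have at most $2k$ points in each block of size at most $N$ and are empty on the larger blocks. By (12) with $\lambda=1/16$, a block of size at most $N$ contains more than $2k$ points of $\Gamma$ with probability at most $e^{-k/32}$. Therefore
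$$q(Ck\log^2N)\le k^{-\beta}+e^{-k/32},$$
and the quantization exponent is at least $\beta$. The left-hand side of (5) is strictly increasing in that exponent. So the exponent is exactly $\beta$, and $\alpha=3\beta/(2+2\beta)$. ∎

## Appendix C. Proof of Theorem 6

Put $s=\nu+d/2$. We use the following standard consequences of the form of the spectral density; see [18]. The Cameron–Martin space of $W$ is $H^s(\mathbb R^d)$, with an equivalent norm. That of $Z$ consists of the functions in $H^s$ that vanish at the observation points. On $D$, for every small $\eta>0$,
$$\mathbb E(W(x)-W(y))^2\le C|x-y|^{2\kappa-\eta},\qquad\operatorname{Var}(W(y)\mid W(x))\ge c|x-y|^{2\kappa}.$$
The upper bound passes to the centered parts of $Z$ and of every $\widehat Z$ in part c). By chaining and Gaussian concentration, the $(\kappa-\eta)$-Hölder seminorms of all these fields have uniformly Gaussian tails.

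Near the observation points $|\mathfrak m-t|$ is bounded below, and elsewhere the variance of $Z$ is bounded below. Hence
$$\mathbb P(|Z(x)-t|\le u)\le Cu.\tag{13}$$
We also have
$$\mathbb P\big(|Z(x)-t|\le u,\ |Z(y)-t|\le v\big)\le Cu\min\Big\{1,\frac v{|x-y|^\kappa\prod_i|y-x_i|^2}\Big\}.\tag{14}$$
To see this, recall that the standard deviation of $W(y)$, given the values on a finite set, is the supremum of $f(y)$ over unit Cameron–Martin functions vanishing on that set. Take a function that is extremal for the set $\{x\}$. Multiply it by a fixed smooth compactly supported function equal to $\prod_i|\cdot-x_i|^2$ on $D$. This multiplication is bounded on $H^s$. The standard deviation of $Z(y)$ given $Z(x)$ is therefore at least $c|x-y|^\kappa\prod_i|y-x_i|^2$, and (14) follows from (13).

In C.2 and C.3, *negligible* means $O(m^{-M})$ for every $M$. The symbol $\lesssim$ hides a factor $C_\eta m^{C\eta}$, where the constant in the exponent does not depend on $\eta$.

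### C.1 Proof of a)

We prove a stronger statement. Let $D_0\subset D$ be a closed cube without observation points. If a random set $S$ has countable range and Shannon entropy at most $k\ge1$, then under every coupling
$$\mathbb E\,\mu\big((\Gamma\Delta S)\cap D_0\big)\ge ck^{-\nu/\delta}.\tag{15}$$

Split $D_0$ into cubes $Q$ of small side $h$. Let $f_Q$ be a rescaled fixed smooth bump, supported inside $Q$ and equal to $h^\nu$ on the concentric cube $Q'$ of half the side. Computing Sobolev norms of integer order and interpolating gives
$$\Big\|\sum_Qy_Qf_Q\Big\|_{H^s}^2\le C\sum_Qy_Q^2.$$
So $\mathfrak K-c_0^2\sum_Qf_Q\otimes f_Q$ is positive semidefinite for some $c_0>0$ independent of $h$. We may thus write
$$Z=Z'+c_0\sum_Q\zeta_Qf_Q,$$
with independent standard normal $\zeta_Q$ that are independent of $Z'$.

Let $T_Q=\{x\in Q':|Z'(x)-t|\le c_0h^\nu\}$ and $\tau_Q=\mu(T_Q)$. The variance of $Z'$ is bounded above and below on $D_0$, so $\mathbb E\tau_Q\ge ch^{d+\nu}$. On the independent event $|\zeta_Q|\le1$, we have $|Z-t|\le2c_0h^\nu$ on $T_Q$. Since $\kappa<d$, integrating (14) gives $\mathbb E\tau_Q^2\le Ch^{2\nu+2d-\kappa}$.

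Put $\tau_*=C'h^{\nu+\delta}$ and $\bar\tau_Q=\min(\tau_Q,\tau_*)$. Then $\bar\tau_Q\ge\tau_Q-\tau_Q^2/\tau_*$. For $C'$ large, it follows that $\mathbb E\sum_Q\bar\tau_Q\ge ch^\nu$.

The set $T_Q$ is contained in $\Gamma$ if $\zeta_Q>1$, and it is disjoint from $\Gamma$ if $\zeta_Q<-1$. Fix a deterministic set $S_0$, and write $e(S_0)=\mu((\Gamma\Delta S_0)\cap D_0)$. Given $Z'$, one of these two events forces an error of at least $\tau_Q/2$ in $Q$. The selected events are independent over $Q$, and each has probability $\Phi(-1)>1/7$. Since $1-e^{-u}\ge u/2$ on $[0,1]$,
$$\mathbb E\big[e^{-2e(S_0)/\tau_*}\mid Z'\big]\le\exp\Big(-\frac{\sum_Q\bar\tau_Q}{14\tau_*}\Big).$$
Average this over $S_0$ with the weights $p(S_0)=\mathbb P(S=S_0)$, and apply Jensen's inequality. We get
$$\mathbb E\inf_{S_0}\Big[\frac{2e(S_0)}{\tau_*}+\log\frac1{p(S_0)}\Big]\ge\frac{\mathbb E\sum_Q\bar\tau_Q}{14\tau_*}.$$
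Hence $\mathbb Ee(S)\ge ch^\nu-Ckh^{\nu+\delta}$ under every coupling. Taking $h^\delta$ to be a small multiple of $1/k$ proves (15). ∎

### C.2 Proof of b)

There are $O(m+R^d\log m)$ protected indices and $O(\log m)$ tables. Each point lies in $O(R^d)$ balls per level. This gives the claims on the rank and on the number of terms.

*The coupling.* Let $z$ be the true coefficients. Let $Y_j$ be the field $Z_y$, where $y$ agrees with $z$ on the protected indices and on the levels below $j$, and vanishes elsewhere. By (6), unprotected coefficients of level at least $j$ that are bounded by $R$ contribute at most $u_j=CR2^{-j\nu}$ at any point. Call an unprotected index $I$ of level $j$ *active* if $|Y_j-t|\le u_j$ somewhere on $V_I\cap D$.

Fix the labels, and set $\tilde z=z$ on the protected indices. Set $\xi_{j,b}=z_I$, where $I$ is the first active index of level $j$ with label $b$. If there is no such index, use a fresh standard normal variable. Activity at level $j$ depends only on protected and coarser coefficients. Each table is therefore standard Gaussian given these coefficients and the earlier tables. So $\tilde z$ has the law required by the hashed model.

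*The error.* Outside a negligible event, the following three statements hold:

- all retained $z_I$ and all table entries are bounded by $R$;
- the $(\kappa-\eta)$-Hölder seminorm of $Z$ is at most $R$;
- $\|Z-Z_z\|_\infty\le CR2^{-J\nu}$.

The last one follows from (6). Indeed, outside a negligible event, $|z_I|\le R\big(1+(j-J)_++2^j\operatorname{dist}(c_I,D)\big)$ for every $I$. By (13), replacing $Z$ with $Z_z$ costs $\lesssim m^{-\nu/\delta}$.

Suppose that the excursion sets of $Z_z$ and $Z_{\tilde z}$ disagree at $x$. Let $j$ be the lowest level containing an index $I$ with $x\in V_I$ and $\tilde z_I\ne z_I$. Both fields are within $u_j$ of $Y_j(x)$ at $x$, so $|Y_j(x)-t|\le u_j$. Thus $I$ is active, and it must share its label with another active index.

The labels are independent of $z$. Up to a negligible term, the probability of a disagreement at $x$ is therefore at most
$$\frac{CR^d}m\sum_{j\le J,\ 2^{jd}>m}\ \ \sum_{I'\text{ of level }j}\mathbb P\big(|Y_j(x)-t|\le u_j,\ I'\text{ active}\big).\tag{16}$$

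Fix a point $y_{I'}\in V_{I'}\cap D$. Outside the negligible event, the event in (16) implies
$$|Z(x)-t|\lesssim2^{-j\nu},\qquad|Z(y_{I'})-t|\lesssim2^{-j\kappa}.$$
If $y_{I'}$ is at distance at least $1/R$ from the observation points, (14) bounds its probability by
$$\lesssim2^{-j\nu}\min\big\{1,(2^j|x-y_{I'}|)^{-\kappa}\big\}.$$
The same bound holds when $y_{I'}$ is closer than $1/R$ to an observation point. In that case $|Z(y_{I'})-t|\ge c$ outside a negligible event. So either the probability is negligible, or $1\lesssim2^{-j\kappa}$ and (13) suffices.

Summing over $I'$ gives $\lesssim2^{j(\delta-\nu)}$. The levels in (16) satisfy $m^{1/d}<2^j\le m^{1/\delta}$, so (16) is $\lesssim m^{-\nu/\delta}+m^{-(\nu+\kappa)/d}$. Integrate over $x$ and take $\eta$ small. ∎

### C.3 Proof of c)

We show that $\widehat\Gamma=\{\widehat Z\ge t\}$ can be described more cheaply than (15) allows for $\Gamma$. We may assume that $m$ is large. Choose $D_0$ as in C.1 with $\mathfrak m\ne t$ throughout $D_0$.

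The standard deviations of all the fields $\widehat Z$ are equicontinuous. Suppose that of $\widehat Z$ is below half that of $Z$ at some point of $D_0$. Then the coverage probabilities of $\Gamma$ and $\widehat\Gamma$ differ by a fixed amount on a set of fixed measure, and $\bar d_\mu(\Gamma,\widehat\Gamma)\ge c$. We may therefore assume that $\operatorname{Var}\widehat Z\ge c$ on $D_0$.

Fix $\gamma'\in(0,1)$, and split $D_0$ into closed cubes of side $h\asymp m^{-(1+\gamma')/d}$. Let $\Pi$ be the $L^2$ projection on piecewise polynomials of degree $\lceil s\rceil$. We have $\widehat Z=\mathfrak m+\sum_{i\le m}\xi_if_i$ with $\xi\sim N(0,I_m)$ and $\|f_i\|_{H^s}\le C$. The approximation bound $\|f-\Pi f\|_{L^2(D_0)}\le Ch^s\|f\|_{H^s}$ from [7] gives
$$\mathbb E\|\widehat Z-\Pi\widehat Z\|_{L^2(D_0)}^2\le Cmh^{2s}.$$
At each point, the Gaussian variable $\widehat Z-\Pi\widehat Z$ exceeds $m^\eta$ times its root mean square with negligible probability. Since $\widehat Z(x)$ has bounded density, the excursion sets of $\widehat Z$ and $\Pi\widehat Z$ differ on $D_0$ by $\lesssim\sqrt m\,h^s$ in expected measure.

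Call a cube *crossed* if $\widehat Z$ takes the value $t$ on it. By the Hölder bound and the bounded density, this has probability $\lesssim h^\kappa$. The expected number of crossed cubes is thus $\lesssim h^{-\delta}$.

Define a random set $S\subset D_0$ as follows. On uncrossed cubes, $S$ agrees with $\widehat\Gamma$, so it is full or empty. On a crossed cube, $S$ is the element nearest to $\{\Pi\widehat Z\ge t\}$ in a fixed net of relative accuracy $h^s$. By (2), this net can be chosen of size $h^{-C}$. Then
$$\mathbb E\,\mu\big((\widehat\Gamma\Delta S)\cap D_0\big)\lesssim\sqrt m\,h^s\asymp h^\nu m^{-\gamma'/2}.$$

Order the cubes along a path of adjacent cubes. Consecutive uncrossed cubes are both full or both empty. So $S$ is determined by the state of the first cube and, for each crossed cube, by its position, its net element and the state of its successor. This takes $O(\log m)$ bits per crossed cube, and the entropy of $S$ is $\lesssim h^{-\delta}$.

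By (15) and the triangle inequality,
$$\bar d_\mu(\Gamma,\widehat\Gamma)\ge h^\nu\big(c_\eta m^{-C\eta}-C_\eta m^{C\eta-\gamma'/2}\big).$$
Choose $\gamma'$ small compared with $\gamma$, and then $\eta$ small compared with $\gamma'$. ∎
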